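# A SHORT PROOF THAT IDEAL AND WORST-CASE GMRES COINCIDE FOR A JORDAN BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal GMRES approximation bounds the relative GMRES residual norm for every initial residual, but for a nonnormal matrix it may not be attained. Tichý and Liesen studied an $n$ by $n$ Jordan block with eigenvalue $\lambda$. For divisors $k<n$ of $n$ they proved that the bound is attained at step $k$ and, if $|\lambda|\ge1$, at step $n-k$, where they also found its value. We give a short, self-contained proof of this theorem. A shift argument shows that ideal and worst-case GMRES coincide at every step for every upper triangular Toeplitz matrix, real or complex. The value at step $n-k$, for $k$ dividing $n$ and $|\lambda|\ge1$, is obtained by adapting a classical computation of Landau.

**Key words.** GMRES convergence, ideal GMRES, worst-case GMRES, Jordan block, triangular Toeplitz matrix.

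## 1. Introduction.

Let $Ax=b$ be a linear system with $A\in\mathbb F^{n\times n}$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Given an initial residual $r_0\in\mathbb F^n$, the GMRES method [12] produces residuals $r_k$ with

$$\|r_k\|=\min_{p\in\pi_k}\|p(A)r_0\|.$$

Here $\|\cdot\|$ is the Euclidean norm, and $\pi_k$ consists of the polynomials $p$ over $\mathbb F$ with $\deg p\le k$ and $p(0)=1$. Two quantities that do not depend on $r_0$ are the *worst-case* and the *ideal GMRES approximation* [6],

$$\Psi_k^A\equiv\max_{\|r_0\|=1}\min_{p\in\pi_k}\|p(A)r_0\|\;\le\;\Phi_k^A\equiv\min_{p\in\pi_k}\|p(A)\|. \tag{1.1}$$

A minimizer on the right is called a $k$th *ideal GMRES polynomial*. Equality holds in (1.1) if $A$ is normal or $k=1$ [5, 7], but not in general [2, 15]. For upper triangular Toeplitz matrices, Faber, Joubert, Knill, and Manteuffel showed that $\Phi_k^A=1$ implies $\Psi_k^A=1$, and they asked whether the two quantities always agree [2, p. 722].

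Tichý and Liesen [13] studied this question for the Jordan block

$$J_\lambda\equiv\lambda I_n+E_n,$$

where $E_n$ has ones on the first superdiagonal and zeros elsewhere; see also their subsequent paper with Faber [14]. Their main result [13, Theorems 3.4, 5.1 and 5.2] says that for each positive divisor $k<n$ of $n$,

$$\Phi_k^{J_\lambda}=\Psi_k^{J_\lambda}, \tag{1.2}$$

$$\Phi_{n-k}^{J_\lambda}=\Psi_{n-k}^{J_\lambda}=\frac1{|\lambda|^{n-k}}\left[\sum_{i=0}^{n/k-1}|\lambda|^{-2ki}\,4^{-2i}\binom{2i}{i}^2\right]^{-1}\quad\text{if }|\lambda|\ge1. \tag{1.3}$$

Their experiments suggested that (1.2) holds for all $k$ and $\lambda$.

We prove (1.2) and (1.3) by two short, independent arguments. The first gives $\Phi_k^A=\Psi_k^A$ for all $k$ and all upper triangular Toeplitz matrices $A$. This answers the question in [2], for which we know of no earlier solution. The second follows Landau's method for bounding the partial sums of a bounded power series [9]. The only tools are separation of convex sets, a triangular factorization, the Cauchy–Schwarz inequality and Parseval's identity.

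Section 2 proves the equality and Section 3 proves the formula, which completes the proof of the main result. Section 4 recovers the accompanying statements of [13] on the $k$th ideal GMRES polynomial and the polynomial numerical hull. Section 5 compares the proofs.

## 2. Equality of ideal and worst-case GMRES.

For Hermitian matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $X\succ Y$ that it is positive definite. We begin with a standard duality statement, valid for every matrix; see [3, Sections 2 and 3] for closely related characterizations.

**Lemma 2.1.** *For every $A\in\mathbb F^{n\times n}$ and every $k$ there is a Hermitian $X\in\mathbb F^{n\times n}$ with*

$$X\succeq0,\qquad\operatorname{tr}X=1,\qquad\operatorname{tr}\big(p(A)Xp(A)^H\big)\ge(\Phi_k^A)^2\quad\text{for all }p\in\pi_k. \tag{2.1}$$

*Proof.* Write $\Phi\equiv\Phi_k^A$. In the real space of Hermitian matrices over $\mathbb F$, consider

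$$\mathcal M\equiv\{M: M\succeq p(A)^Hp(A)\text{ for some }p\in\pi_k\},\qquad\mathcal L\equiv\{L: L\prec\Phi^2I\}.$$

Both sets are convex, the first because $p\mapsto\|p(A)v\|^2$ is convex for each $v$. They are disjoint by the definition of $\Phi$. Hence some Hermitian $X\ne0$ satisfies $\operatorname{tr}(XM)\ge\operatorname{tr}(XL)$ for all $M\in\mathcal M$ and all $L$ in the closure of $\mathcal L$. The choice $L=\Phi^2I-vv^H$ gives

$$\operatorname{tr}\big(p(A)Xp(A)^H\big)\ge\Phi^2\operatorname{tr}X-v^HXv\qquad\text{for all }p\in\pi_k,\ v\in\mathbb F^n.$$

Since $v$ can be scaled arbitrarily, $X\succeq0$. Now set $v=0$ and divide $X$ by its trace. ∎

If the matrix in (2.1) has the form $X=r_0r_0^H$, then $r_0$ attains the ideal GMRES bound. For a triangular Toeplitz matrix we find such an $X$ by moving its diagonal weight as far down as possible.

**Theorem 2.2.** *If $A\in\mathbb F^{n\times n}$ is an upper triangular Toeplitz matrix, then $\Phi_k^A=\Psi_k^A$ for every $k$.*

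*Proof.* The matrices $X=[x_{ij}]$ satisfying (2.1) form a nonempty compact set. Choose one that maximizes

$$\tau(X)\equiv\sum_{j=1}^n j\,x_{jj}.$$

Write $X=VV^H=\sum_j v_jv_j^H$ with $V=[v_1,\dots,v_n]$ upper triangular, for instance from an RQ factorization of $X^{1/2}$.

Let $v$ be one of $v_1,\dots,v_{n-1}$, and let $u\equiv E_n^Tv$ be this vector shifted down by one position. The last entry of $v$ is zero, so

$$\|u\|=\|v\|,\qquad v=E_nu,\qquad\tau(uu^H)=\tau(vv^H)+\|v\|^2.$$

The matrix $A$ is a polynomial in $E_n$, and hence commutes with it. Therefore, for every polynomial $p$,

$$\|p(A)v\|=\|E_n\,p(A)u\|\le\|p(A)u\|.$$

It follows that $X'\equiv X-vv^H+uu^H$ also satisfies (2.1). Since $\tau(X')=\tau(X)+\|v\|^2$, maximality forces $v=0$.

Thus $X=v_nv_n^H$, and (2.1) says that $\|v_n\|=1$ and $\|p(A)v_n\|\ge\Phi_k^A$ for all $p\in\pi_k$. Hence $\Psi_k^A\ge\Phi_k^A$, and (1.1) gives equality. ∎

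In particular, (1.2) holds for all $k$ and $\lambda$. The shift was suggested by the minimum energy-delay property of minimum phase signals, usually attributed to Robinson (see, e.g., [11]). Transforming a factor and shifting one of its columns is also the basic step of the Schur algorithm [8].

## 3. The $(n-k)$th approximation when $k$ divides $n$.

Let $\lambda=\omega|\lambda|\ne0$ and $U\equiv\operatorname{diag}(1,\omega,\dots,\omega^{n-1})$. Then $J_\lambda=\omega UJ_{|\lambda|}U^H$. Both quantities in (1.1) are invariant under unitary similarity and nonzero scaling of $A$, so we may assume that $\lambda>0$.

We first restate the problem in terms of polynomials. Put $N\equiv\lambda I_n-J_\lambda=-E_n$, and let $e_n$ be the last column of $I_n$. The vectors $e_n,Ne_n,\dots,N^{n-1}e_n$ are orthonormal, and $N^n=0$. Thus every vector equals $v(N)e_n$ for a polynomial $v$ of degree less than $n$. For a power series $g=\sum_j g_jz^j$ write

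$$[z^j]\,g\equiv g_j,\qquad\|g\|_n^2\equiv\sum_{j=0}^{n-1}|g_j|^2.$$

The substitution $f(z)=p(\lambda-z)$ preserves degrees and turns $p(0)=1$ into $f(\lambda)=1$. For $r=v(N)e_n$ we then have

$$\|r\|=\|v\|_n,\qquad\|p(J_\lambda)r\|=\|fv\|_n. \tag{3.1}$$

Now let $n=mk$ with $m\ge2$. Let $c_i\equiv4^{-i}\binom{2i}{i}$ be the Taylor coefficients of $(1-z)^{-1/2}$, and define

$$q(z)\equiv\sum_{i=0}^{m-1}c_i\,(z/\lambda)^{ki},\qquad h(z)\equiv\sum_{j=0}^{k-1}(z/\lambda)^j. \tag{3.2}$$

Up to terms of order $z^n$, the product $q^2h$ equals $h/(1-(z/\lambda)^k)=1/(1-z/\lambda)$. Consequently,

$$[z^{n-1}]\,(g\,q^2h)=\lambda^{1-n}g(\lambda)\qquad\text{for every polynomial }g\text{ of degree less than }n. \tag{3.3}$$

We need one lemma, which is a case of the Eneström–Kakeya theorem.

**Lemma 3.1.** *If $\lambda\ge1$, then $q(z)\ne0$ for $|z|\le1$.*

*Proof.* Put $a_i\equiv c_i\lambda^{-ki}$ for $i<m$, and $a_m\equiv0$. Since $c_{i+1}/c_i=(2i+1)/(2i+2)$, we have $a_0>a_1>\dots>a_m$. With $t\equiv z^k$,

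$$(1-t)\,q(z)=\sum_{i=1}^m(a_{i-1}-a_i)(1-t^i).$$

If $|t|\le1$ and $t\ne1$, the right hand side has positive real part. If $t=1$, then $q(z)=\sum_i a_i>0$. ∎

**Theorem 3.2.** *Let $\lambda\ge1$, and let $k<n$ be a positive divisor of $n$. Then (1.3) holds, and the normalized vector $q(N)h(N)e_n$ is a worst-case initial residual for step $n-k$.*

*Proof.* Introduce the reversed polynomials $\tilde q(z)\equiv z^{n-k}q(1/z)$ and $\tilde h(z)\equiv z^{k-1}h(1/z)$, and the numbers

$$\gamma\equiv\sum_{i=0}^{m-1}c_i^2\lambda^{-2ki},\qquad\eta\equiv\sum_{j=0}^{k-1}\lambda^{-2j},\qquad\delta\equiv\frac{\lambda^{k-n}}{\gamma}.$$

Then $\delta$ is the right hand side of (1.3), and $\tilde h(\lambda)=\lambda^{k-1}\eta$. Each exponent below $n$ is uniquely of the form $ki+j$ with $0\le i<m$ and $0\le j<k$, so

$$\|qh\|_n^2=\|q\tilde h\|_n^2=\gamma\eta.$$

*Lower bound.* Let $\deg f\le n-k$ and $f(\lambda)=1$. Apply (3.3) to $g=f\tilde h$ and use the Cauchy–Schwarz inequality:

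$$\lambda^{k-n}\eta=[z^{n-1}]\,\big((fqh)(q\tilde h)\big)\le\|fqh\|_n\,\|q\tilde h\|_n=\gamma\eta\,\frac{\|fqh\|_n}{\|qh\|_n}.$$

By (3.1), the relative GMRES residual norm at step $n-k$ for the initial residual $q(N)h(N)e_n$ is at least $\delta$.

*Upper bound.* By Lemma 3.1, the function $B\equiv\tilde q/q$ is analytic in a neighborhood of the closed unit disk. Since $q$ has real coefficients, $|B|=1$ on the unit circle. Let $f$ be the sum of the terms of degree less than $n$ in the Taylor series of $\delta B$. This is a real series in $z^k$, so $f$ is real and $\deg f\le n-k$.

We have $fq=\delta\tilde q+O(z^n)$, and $\tilde qq$ is a polynomial in $z^k$. Hence (3.3) gives

$$\lambda^{1-n}f(\lambda)=\delta\,[z^{n-1}]\,(\tilde qqh)=\delta\,\big([z^{n-k}]\,\tilde qq\big)\big([z^{k-1}]\,h\big)=\delta\gamma\lambda^{1-k},$$

that is, $f(\lambda)=1$. For every polynomial $v$ of degree less than $n$, Parseval's identity yields

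$$\|fv\|_n^2=\delta^2\|Bv\|_n^2\le\frac{\delta^2}{2\pi}\int_0^{2\pi}|B(e^{\mathrm i\theta})v(e^{\mathrm i\theta})|^2\,d\theta=\delta^2\|v\|_n^2.$$

By (3.1), $\Phi_{n-k}^{J_\lambda}\le\delta$. Together, the two bounds give $\delta\le\Psi_{n-k}^{J_\lambda}\le\Phi_{n-k}^{J_\lambda}\le\delta$. ∎

For $k=1$ we have $h=1$, and entry $n-i$ of $q(N)e_n$ is $(-1)^ic_i\lambda^{-i}$. Up to a scalar factor, this is the worst-case vector of [13, Theorem 3.4].

For $k=1$ and $\lambda=1$, the number $\gamma$ is Landau's constant. The truncated square root $q$ and the extremal function $\tilde q/q$ are Landau's [9]; we have added the scaling and the factor $h$, which handles all divisors at once. A related classical extremal problem was used for Jordan blocks in [1].

## 4. Reduction to a smaller block and the polynomial numerical hull.

In [13, Theorem 5.1], the equality (1.2) comes with bounds and with the form of the ideal GMRES polynomial. Both follow from the next lemma. The corresponding reduction in [13, Lemma 4.2] is proved by constructing singular vectors, and it assumes equality in (1.1) for the smaller block. We use a compression instead.

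**Lemma 4.1.** *Let $n=dm$ and $k=d\ell$ with positive integers $d$ and $\ell<m$. Let $\lambda>0$, $\mu\equiv\lambda^d$, and $J_\mu\equiv\mu I_m+E_m$. Then $\Phi_k^{J_\lambda}=\Phi_\ell^{J_\mu}$. If $g(\mu-z)$ is an $\ell$th ideal GMRES polynomial of $J_\mu$, then $g((\lambda-z)^d)$ is a $k$th ideal GMRES polynomial of $J_\lambda$.*

*Proof.* The matrices $-E_n$ and $E_n$ are orthogonally similar, so

$$\Phi_k^{J_\lambda}=\min\{\|f(E_n)\|:\deg f\le k,\ f(\lambda)=1\},$$

and likewise for $J_\mu$. If $g$ is admissible for the smaller problem, then $f(z)=g(z^d)$ is admissible for the larger one. Moreover, $f(E_n)=g(E_m)\otimes I_d$ has the same norm as $g(E_m)$. It therefore remains to show that $\Phi_\ell^{J_\mu}\le\Phi_k^{J_\lambda}$.

Let $f$ be admissible for the larger problem, and partition $f(E_n)$ into $d$ by $d$ blocks,

$$f(E_n)=\sum_{i=0}^{\ell}E_m^i\otimes F_i.$$

Let $x$ be the normalized vector $[1,\lambda,\dots,\lambda^{d-1}]^T$. Row $j$ of $[F_0,\dots,F_\ell]$ lists all coefficients of $f$, starting in column $j$, and is zero otherwise. Hence $\sum_i\mu^iF_ix=f(\lambda)x=x$. The polynomial $g(z)\equiv\sum_{i=0}^{\ell}(x^TF_ix)z^i$ thus satisfies $g(\mu)=1$, and

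$$\|g(E_m)\|=\|(I_m\otimes x)^Tf(E_n)(I_m\otimes x)\|\le\|f(E_n)\|.\qquad∎$$

**Corollary 4.2.** *Let $\lambda>0$ and $n=mk$ with $m\ge2$. If $\alpha+\beta(\lambda^k-z)$ is a first ideal GMRES polynomial of the $m$ by $m$ block $J_{\lambda^k}$, then $\alpha+\beta(\lambda-z)^k$ is a $k$th ideal GMRES polynomial of $J_\lambda$. If in addition $\lambda^k\ge\varrho\equiv\cos\frac{\pi}{m+1}$, then*

$$\varrho\,\lambda^{-k}\le\Phi_k^{J_\lambda}\le\lambda^{-k}.$$

*Proof.* Lemma 4.1 with $d=k$ and $\ell=1$ gives the first claim, and also $\Phi_k^{J_\lambda}=\|\alpha I_m-\beta E_m\|$. The upper bound comes from $p(z)=(1-z/\lambda)^k$.

The field of values of $E_m$ is the closed disk of radius $\varrho$ about the origin [1, p. 235]. Since the numerical radius does not exceed the norm,

$$\Phi_k^{J_\lambda}\ge|\alpha|+|\beta|\varrho\ge\varrho\lambda^{-k}\,|\alpha+\beta\lambda^k|=\varrho\lambda^{-k}.\qquad∎$$

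Bounds of this form go back to Greenbaum [4]. The ideal GMRES polynomials above are unique, because uniqueness holds whenever $A$ is nonsingular and $\Phi_k^A>0$ [6, Theorem 2].

Finally, let $\mathbb F=\mathbb C$. The *polynomial numerical hull* $\mathcal H_k(A)$ is the set of all $z$ such that $|p(z)|\le\|p(A)\|$ whenever $\deg p\le k$. By definition, it contains the origin exactly when $\Phi_k^A=1$. For $1\le k<n$, the set $\mathcal H_k(J_\lambda)$ is a closed disk about $\lambda$ whose radius $\varrho_{k,n}$ does not depend on $\lambda$ [1]. In the setting of Lemma 4.1, the conditions $\lambda\le\varrho_{k,n}$ and $\lambda^d\le\varrho_{\ell,m}$ are therefore equivalent. This gives

$$\varrho_{k,n}=\varrho_{\ell,m}^{1/d},$$

which is [13, Theorem 4.3].

## 5. Further discussion.

The proof in [13] certifies equality in (1.1) by exhibiting a maximal singular vector. At step $n-1$ this takes a residual formula from [10], an induction showing that a certain Hankel matrix is nonnegative, and Perron–Frobenius theory. Step 1 is taken from [5, 7]. The remaining steps require transferring singular vectors and Krylov orthogonality relations through Kronecker products.

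None of these ingredients occurs in Sections 2 and 3. Theorem 2.2 needs no information about the optimal polynomial, which is why the conditions on $k$ and $\lambda$ disappear. In Theorem 3.2, both bounds come from the single identity (3.3).

The assumption $\lambda\ge1$ enters Theorem 3.2 only through Lemma 3.1. Let $R>1$ be the smallest modulus of a zero of $q$ for $\lambda=1$. The zeros of $q$ are proportional to $\lambda$, so the same proof gives (1.3) whenever $|\lambda|>1/R$, still for divisors $k<n$ of $n$. For general steps and eigenvalues, Theorem 2.2 shows that ideal and worst-case GMRES agree, but it gives no formula for their common value.

## REFERENCES

[1] V. Faber, A. Greenbaum, and D. E. Marshall, *The polynomial numerical hulls of Jordan blocks and related matrices*, Linear Algebra Appl., 374 (2003), pp. 231–246.

[2] V. Faber, W. Joubert, E. Knill, and T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

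[3] V. Faber, J. Liesen, and P. Tichý, *Matrix best approximation in the spectral norm*, arXiv:2506.09687, 2025.

[4] A. Greenbaum, *Some theoretical results derived from polynomial numerical hulls of Jordan blocks*, Electron. Trans. Numer. Anal., 18 (2004), pp. 81–90.

[5] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[6] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[7] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[8] T. Kailath and A. H. Sayed, *Displacement structure: theory and applications*, SIAM Rev., 37 (1995), pp. 297–386.

[9] E. Landau, *Abschätzung der Koeffizientensumme einer Potenzreihe*, Arch. Math. Phys., 21 (1913), pp. 42–50. See also *Darstellung und Begründung einiger neuerer Ergebnisse der Funktionentheorie*, Springer, Berlin, 1916.

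[10] J. Liesen and Z. Strakoš, *Convergence of GMRES for tridiagonal Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 233–251.

[11] A. V. Oppenheim and R. W. Schafer, *Discrete-Time Signal Processing*, Prentice Hall, Englewood Cliffs, NJ, 1989.

[12] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[13] P. Tichý and J. Liesen, *GMRES convergence and the polynomial numerical hull for a Jordan block*, preprint, Institute of Mathematics, Technical University of Berlin, 2006.

[14] P. Tichý, J. Liesen, and V. Faber, *On worst-case GMRES, ideal GMRES, and the polynomial numerical hull of a Jordan block*, Electron. Trans. Numer. Anal., 26 (2007), pp. 453–473.

[15] K. C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.
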